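# Capacity Management without Triage: Optimal Waiting Lists for a Class of Privately Observed Progressive Illnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hospital cannot treat all of its patients, and only the patients know how their illness is evolving. We find the best way to ration care in a stationary fluid model with $K$ severity levels. Illness worsens one level at a time and may end at any level; partial improvement is allowed only from the top level. Sicker patients are more urgent, more cost-effective to treat, and no more tolerant of a waiting room. The hospital maximizes averted loss net of waiting costs. It may commit to any system of queues, appointments, lotteries and messages, but uses no payments.

We prove that a *ladder* of waiting lists is optimal among all such systems. This needs no further assumption when $K=2$. For $K\ge3$ it needs explicit regularity conditions on the illness and the arrival mix. Each patient carries one score, which grows as she waits at home. On reporting deterioration she trades her place for a lottery to a faster list, at odds that improve with her score. The lists and escalation odds come from $K-1$ scalar differential equations and do not depend on demand or capacity. We also quantify the cost of not observing severity. With $K\ge3$, all arrivals at the mildest level and one further rate condition, the relative loss vanishes as capacity shrinks, but only like a negative power of a $(K-2)$-fold iterated logarithm.

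## 1. Introduction

Deshpande et al. (2022) study a hospital that divides its staff between an Emergency Department (ED) and appointment clinics during a pandemic. Patients choose where to go, and their severity changes while they wait. One feature of that model is troubling for any rationing scheme. Sicker patients tolerate less time in a waiting room, so a shared queue turns away the patients whom the hospital would most like to keep.

Triage avoids this problem where severity can be checked. But an examination uses the scarce staff, and most of an illness unfolds at home. The hospital then hears of deterioration from the patient, who knows that a worse report brings faster care.

This raises a question that comes before the division of staff. If the hospital must rely on patients' own reports of an evolving illness, which facilities should it run, and on what terms should patients move between them? We answer it exactly for a class of progressive illnesses, in steady state, for a hospital that can commit to its rules. The answer includes an ED and appointment clinics, although neither is assumed. It also includes a device absent from the model of Deshpande et al.: time spent on one list improves a patient's chances at the next.

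### 1.1. Related Literature and Contributions

**Capacity management with evolving severity:** Akan et al. (2012), Hu et al. (2022) and Gocmen et al. (2025) allocate service to customers whose states change while they wait. There, as in Deshpande et al. (2022), the provider observes the state. Priority that grows with time waited goes back to Kleinrock (1964); see also Stanford et al. (2014). We derive such a score from an optimization problem.

**Rationing without money:** Following Naor (1969), Che and Tercieux (2023) optimize entry, discipline and information for identical customers. Hartline and Roughgarden (2008) and Condorelli (2012) show when lotteries beat costly ordeals. Li and Chen (2026) and Tokarski (2026) treat queues and waiting lists with private values that stay fixed. Che (2026) surveys the area.

**Privately evolving types:** The closest work is Guo and Hörner (2020), who solve repeated allocation without money for a two-state Markov type. Curello and Sinander (2021) elicit the time of one verifiable private event by a deadline, and Green and Taylor (2016) discipline self-reported progress by random termination. Our two-level solution is related to these deadline contracts. It also uses the idea in Diamond and Dybvig (1983) that rewarding late claims deters false early ones. Kruse and Strack (2015) allow general Markov types, with transfers.

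Our method follows Myerson (1981) and Pavan et al. (2014): we impose local incentive constraints and then verify the rest under regularity conditions. Battaglini and Lamba (2019) show that such verification can fail for persistent types with more than two values. Our score is an accumulated multiplier in the sense of Marcet and Marimon (2019). We know of no earlier explicit solution of this rationing problem with an arbitrary number of privately evolving levels.

Our contributions are the following. All use Assumptions 1 and 2 of Section 2, and Assumption 2 is empty for two levels.

1. We give an *optimal protocol* at every capacity level. We also show that every optimal protocol keeps the waiting room empty (Theorem 1).
2. We obtain a *preference order*. As capacity grows, the waiting lists empty in a fixed order, yet the sickest arrivals are rationed until everyone can be served (Theorem 2).
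3. When all patients arrive at the mildest level, we measure the *value of seniority and of triage*. Ignoring time already waited can lose an arbitrarily large factor (Proposition 1). Under one further rate condition, each hidden level beyond the second adds a logarithm to the rate at which self-reports approach perfect triage (Theorem 3).

## 2. Modeling Framework

Patients arrive at severity level $i\in\{1,\dots,K\}$ at rate $\lambda_i$, where $K\ge2$ and $\lambda_1>0$. Level $K$ is the most severe, which reverses the numbering of Deshpande et al. The hospital has capacity $\Gamma$ per day.

**Severity evolution:** An untreated patient moves from level $i<K$ to level $i+1$ at rate $\delta_{i,i+1}>0$, and from level $K$ to level $K-1$ at rate $\delta_{K,K-1}\ge0$. At level $i$ her episode ends, by recovery or death, at rate $\sigma_i>0$. Let $\gamma_i$ be the total rate of leaving level $i$. She incurs loss at rate $c_i>0$, which includes the risk of death. Let $v_i$ be her expected remaining loss if she is never treated.

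**Treatment and waiting:** Treatment at level $i$ ends the episode, averts $v_i$, and uses $a_i>0$ units of capacity. Each hour spent on site costs the patient a further $\kappa_i>0$. Hours are short on the time scale of the illness, so an on-site wait may be concentrated at one instant. Slots released by patients are reused.

**Protocols and patient decisions:** The hospital does not observe severity. It commits to a *protocol*: any rule, possibly random, for exchanging messages with a patient, asking her to wait on site, and offering treatment. The rule may depend on the time since she arrived and on all past dealings with her. In a stationary fluid model other patients matter only through constant aggregates, so this covers any network of facilities and queue disciplines.

A patient may leave at any time, but cannot return under a new identity. She maximizes expected averted loss minus on-site costs, and does so after every history. Ties are broken as the hospital recommends.

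**Assumptions:** Define
$$
\rho_i=\frac{c_i}{v_i},\qquad w_i=\frac{a_i}{v_i},\qquad k_i=\frac{\kappa_i}{v_i},\qquad f_i=\lambda_iv_i,\qquad \delta_i=\delta_{i,i+1}\frac{v_{i+1}}{v_i}\quad(i<K).
$$
The *urgency* $\rho_i$ is the fraction of the benefit of treatment lost per day of delay. The *workload* $w_i$ is the capacity used per unit of benefit. The longest acceptable on-site wait is $1/k_i$.

For $i<K$ we have $\gamma_iv_i=c_i+\delta_{i,i+1}v_{i+1}$, so $\gamma_i=\rho_i+\delta_i$. Put $\rho_0=\delta_0=\gamma_0=k_0=0$ and $\Delta_i=\gamma_i-\gamma_{i-1}$. Define the *thresholds*
$$
\zeta_i=w_i+\frac{\delta_i(w_i-w_{i+1})}{\rho_i-\rho_{i-1}}\quad(i<K),\qquad \zeta_K=w_K. \tag{1}
$$

**Assumption 1 (Order).** $\rho_1<\dots<\rho_K$, $\;w_1>\dots>w_K$, and $k_1\le\dots\le k_K$.

**Assumption 2 (Regularity).**

- (a) $\Delta_i\ge\delta_{i-1}$ for $2\le i\le K-1$.
- (b) $\zeta_1\ge\dots\ge\zeta_{K-1}$.
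- (c) $f_{i+1}=\theta_if_i$ for numbers $\theta_i\ge0$ which, if $K\ge3$, satisfy $\theta_1\le\dots\le\theta_{K-2}\le\theta_{K-1}/(1+\theta_{K-1})$.

Part (a) says that the illness accelerates. It holds if each intermediate level lasts on average at most half as long as the one before. Part (b) is the analogue of monotone virtual values. Part (c) holds if everyone arrives at level 1, or if $f$ is geometric with its tail lumped at level $K$. For every $K$, both assumptions hold with $a_i=1$, $v_i=2^i$, $\rho_i=\delta_i=4^i$, constant $k_i$, and all arrivals at level 1.

A verifiable critical state that is always treated at once also fits the model. We count reaching it as the end of the episode and deduct its baseline load from $\Gamma$. We then measure $a_i$ net of the critical care that treatment saves.

## 3. Fluid Model Framework

### 3.1. Fluid Formulations

Fix a protocol and the patient's response to it. A *course* is a path of levels on $[0,\infty)$ in which the episode never ends. Running the response along a course $\omega$ gives two measures on time. The first, $G^\omega$, is the distribution of the treatment time and has mass at most one. The second, $Z^\omega$, records expected hours on site. Up to time $t$, both depend only on $\omega$ up to time $t$.

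We call this family of measures, for courses starting at level $i$, a *level-$i$ plan*. We use the same term for what remains from time $t$ on, after a given course that is at level $i$ at time $t$, with the clock reset. We do not condition on the patient still being present: those already treated or gone contribute zero.

Let $X$ be the Markov chain with upward rates $\delta_i$, downward rate $\delta_{K,K-1}v_{K-1}/v_K$ from level $K$, and no exits. This is Doob's transform of the illness by $v$. Put $L_t=\exp(-\int_0^t\rho_{X_s}\,ds)$.

**Lemma 1.** *Under any response, a level-$i$ patient's expected payoff, capacity use and on-site cost are $v_iU$, $v_iN$ and $v_iR$, where*
$$
U=\mathbb E_i\!\int L_t\,(dG^X-k_{X_t}dZ^X),\qquad N=\mathbb E_i\!\int L_t\,w_{X_t}dG^X,\qquad R=\mathbb E_i\!\int L_t\,k_{X_t}dZ^X .
$$

From now on each patient's payoff is measured in these units, as a fraction of her own $v$. A patient *takes over* a plan if she has the same past dealings with the hospital as its owner, whatever her true level.

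**Lemma 2.** *A patient at level $j\le i$ who takes over a level-$i$ plan with payoff $U$ can secure at least $U$.*

Both lemmas are proved in Appendix A. Lemma 2 is the source of the difficulty: whatever is offered to the sick attracts the mild at least as much.

### 3.2. Mathematical Formulation

Let $U_i,N_i,R_i$ refer to a patient who arrives at level $i$.

**Optimization Problem $\mathcal P$:**
$$
B^*(\Gamma)=\sup\Big\{B=\sum_if_iU_i\;:\;C=\sum_if_iN_i\le\Gamma\Big\}.
$$
The supremum is over all protocols and optimal responses. If $\Gamma\ge\bar\Gamma:=\sum_i\lambda_ia_i$, everyone is treated on arrival. We therefore take $0<\Gamma<\bar\Gamma$.

## 4. Analytical Characterization of the Optimal Protocol

Section 4.1 constructs the ladder and Section 4.2 proves that it solves $\mathcal P$. Section 4.3 describes how it changes with capacity. Assumptions 1 and 2 are in force throughout.

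### 4.1. The Ladder

We define functions $\Psi_K,\dots,\Psi_1$ on $(w_K,\infty)$ in that order. Let $\Psi_K(z)=z-w_K$. For $i<K$, let $\Psi_i(z)=z-w_i$ when $z\ge\zeta_i$, and continue it to the left by
$$
\Psi_i'(z)\,s_i(z)=\Delta_i\Psi_i(z),\qquad s_i(z):=\delta_i\Psi_{i+1}(z)-\delta_{i-1}\Psi_i(z). \tag{2}
$$
Write $h_i=\Psi_i'$. Let $p_i=1/s_i$ below $\zeta_i$ and $p_i=0$ elsewhere. Let $g_i=\gamma_i-\delta_ih_{i+1}$ for $0\le i<K$, and $g_K=\rho_K$.

**Lemma 3.** *These equations define positive, convex, continuously differentiable functions. For $i<K$:*

1. *$z-w_i\le\Psi_i(z)\le\Psi_{i+1}(z)\le z-w_K$, and the first inequality is strict for $z<\zeta_i$.*
2. *$0=g_0\le g_1\le\dots\le g_K$, and $h_i(z)=\exp\big(-\int_z^\infty(g_i-g_{i-1})p_i\big)$.*
3. *$\tfrac12\delta_i\Psi_{i+1}\le s_i\le\delta_i\Psi_{i+1}$ on $(w_K,\zeta_i]$.*
4. *$p_1\ge\dots\ge p_K=0$.*

In particular, each $h_i$ is nondecreasing with values in $(0,1]$, and $h_K=1$. Define
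$$
T_i(z)=\int_z^\infty p_i,\qquad A_i(z)=\exp\Big(-\int_z^\infty g_ip_i\Big),\qquad q_i(z)=\exp\Big(-\int_z^\infty g_i\,(p_i-p_{i+1})\Big). \tag{3}
$$
By Lemma 3, each $q_i$ with $i<K$ is a probability and is nondecreasing in $z$.

A ladder has one parameter, $x>w_K$. It determines entry scores and entry probabilities:
$$
z_K=x,\qquad z_i=x+\theta_i\Psi_{i+1}(z_{i+1})\quad(i<K),\qquad r_i=\frac{h_1(z_1)\cdots h_i(z_i)}{A_i(z_i)}. \tag{4}
$$
The ladder has three rules.

- **Registration.** A new patient who reports level $i$ is placed on list $i$ with score $z_i$, with probability $r_i$.
- **Waiting.** On list $i$ she waits at home, and her score $z$ grows at speed $s_i(z)$. She is treated as soon as $z\ge\zeta_i$, so her appointment is $T_i(z)$ days away. List $K$ has no delay and plays the role of the ED.
- **Escalation.** On list $i<K$ she may report deterioration at any time. She gives up her place and, with probability $q_i(z)$, moves to list $i+1$ with her score intact.

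A patient who loses a lottery is not treated in this episode. Demand and capacity affect only the registration rule.

### 4.2. Optimality

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\Gamma<\bar\Gamma$.*

1. *Under every ladder, it is optimal to register on arrival and to report truthfully.*
2. *Exactly one $x>w_K$ gives a ladder that uses capacity $\Gamma$. This ladder solves $\mathcal P$, and*
$$
B^*(\Gamma)=\sum_{i=1}^Kf_i\,h_1(z_1)\cdots h_i(z_i)=\min_{y>w_K}\frac{\Gamma+f_1\Psi_1(z_1(y))}{y}.
$$
3. *Every optimal protocol has no on-site waiting. With probability one, it treats no patient earlier than this ladder would if she won all her lotteries.*

The proof rests on two lemmas, proved with Lemma 3 in Appendix B. The first bounds what any plan achieves by the temptation it creates for the next milder level.

**Lemma 4.** *For every level-$i$ plan of an optimal response and every $z>w_K$, there is a number $M$ with*
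$$
zU-N+w_KR\le\Psi_i(z)\,M. \tag{5}
$$
*If $i\ge2$, a level-$(i-1)$ patient who takes over the plan can secure $M$. If $i=1$, then $M\le1$. If (5) is an equality, then with probability one the patient is not treated before her score, started at $z$ and run along her true course, reaches the threshold of her current level.*

The second lemma rules out all deviations on the ladder, including repeated exaggeration and concealment. Write $\varphi_j=h_1h_2\cdots h_j$.

**Lemma 5.** *A level-$j$ patient on list $i$ with score $z$ can obtain at most $A_i(z)\varphi_j(z)/\varphi_i(z)$. If $j=i$ and she is truthful, she obtains $A_i(z)$ and uses capacity $A_i(z)m_i(z)$, where $m_i=z-\Psi_i/h_i$.*

*Proof of Theorem 1.* We proceed in four steps.

**Step 1: An upper bound.** Take any protocol and apply Lemma 4, with $z=z_i$, to each arrival level with $f_i>0$. A level-$(i-1)$ arrival can take over that plan, so $M\le U_{i-1}$, where $U_0=1$. Hence
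$$
z_iU_i-N_i+w_KR_i\le\Psi_i(z_i)U_{i-1}. \tag{6}
$$
By (4), $f_iz_i=f_ix+f_{i+1}\Psi_{i+1}(z_{i+1})$ for $i<K$. Multiplying (6) by $f_i$ and summing, the cross terms cancel:
$$
xB-C+w_K\sum_if_iR_i\le f_1\Psi_1(z_1). \tag{7}
$$

**Step 2: The ladder is truthful.** We first show that $z_1\le\dots\le z_{K-1}$. For $K\ge3$, Lemma 3(1) and Assumption 2(c) give
$$
z_{K-2}-x\le\theta_{K-2}(z_{K-1}-w_K)=\theta_{K-2}(1+\theta_{K-1})(x-w_K)\le z_{K-1}-x .
$$
For $i<K-2$, downward induction gives $\theta_i\Psi_{i+1}(z_{i+1})\le\theta_{i+1}\Psi_{i+2}(z_{i+2})$, which is $z_i\le z_{i+1}$.

Summation by parts in Lemma 3(2) and (3) yields
$$
\varphi_i=q_1\cdots q_{i-1}A_i. \tag{8}
$$
So $r_i\le\varphi_i(z_i)/A_i(z_i)\le1$ for $i<K$. Also $r_K\le1$, because $A_K=1$. The ladder is therefore well defined.

By Lemma 5, a truthful level-$i$ arrival obtains $U_i=h_1(z_1)\cdots h_i(z_i)$. Suppose a level-$j$ arrival reports $i<K$. She obtains at most $U_i\varphi_j(z_i)/\varphi_i(z_i)$. This equals
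$$
U_i\prod_{l=i+1}^{j}h_l(z_i)\quad\text{if }j>i,\qquad\qquad U_i\Big/\prod_{l=j+1}^{i}h_l(z_i)\quad\text{if }j<i .
$$
In both cases, replacing each $h_l(z_i)$ by $h_l(z_l)$ can only increase the expression, and turns it into $U_j$. Reporting $K$ gives $U_K\le U_j$.

Postponing registration does not help either. Indeed $U_1\ge\dots\ge U_{K-1}=U_K$, so $L_tU_{X_t}$ is nonincreasing along every course. Together with Lemma 5, this proves part 1.

**Step 3: The ladder attains the bound.** By Lemma 5,
$$
z_iU_i-N_i=U_i\,\Psi_i(z_i)/h_i(z_i)=\Psi_i(z_i)U_{i-1}.
$$
Since $R_i=0$, (6) and (7) are equalities.

**Step 4: Choice of $x$.** Let $B(x)$ and $C(x)$ be the ladder's benefit and capacity use. Both are continuous. Each $z_i(x)$ increases strictly from $w_K$ to infinity. Let $\bar x$ solve $z_1(\bar x)=\zeta_1$. For $x\ge\bar x$ everyone is treated on arrival, so $C(x)=\bar\Gamma$.

For $z<\zeta_1$, (2) gives $T_1(z)=\gamma_1^{-1}\log(\Psi_1(\zeta_1)/\Psi_1(z))$. Since $g_1\ge\rho_1$,
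$$
h_1(z)\le e^{-\rho_1T_1(z)}=\big(\Psi_1(z)/\Psi_1(\zeta_1)\big)^{\rho_1/\gamma_1}. \tag{9}
$$
Thus $U_i\to0$ and $N_i\le z_iU_i\to0$ as $x\downarrow w_K$.

On $(w_K,\bar x]$ the function $B$ is strictly increasing, because $h_1(z_1)$ is. For $x<x'\le\bar x$, apply (7) at $x$ to the ladder $x'$ and use Step 3. This gives
$$
C(x')-C(x)\ge x\,(B(x')-B(x))>0 .
$$
So exactly one $x$ has $C(x)=\Gamma$, and part 2 follows from (7) and Step 3.

Finally, an optimal protocol has $B=B(x)$ and $C\le\Gamma$. Then (7) forces $\sum_if_iR_i=0$, and forces equality in every use of Lemma 4. This proves part 3. ∎

### 4.3. Preference Order

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\Gamma<\bar\Gamma$.*

1. *Under the optimal ladder, the lists on which patients wait are $1,\dots,n(\Gamma)$, where $1\le n(\Gamma)\le K-1$. The number $n(\Gamma)$ equals $K-1$ for small $\Gamma$ and is nonincreasing in $\Gamma$.*
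2. *No feasible protocol offers level-$K$ arrivals certain and immediate treatment without on-site waiting.*

*Proof of Theorem 2.* Every score on a list below $K$ is at least $z_1$. A level-1 arrival reaches list $i$ with a score arbitrarily close to $z_1$ with positive probability. So patients wait on list $i$ exactly when $z_1<\zeta_i$. The thresholds are ordered, and by Step 4 the score $z_1$ rises from $w_K$ to $\zeta_1$ as $\Gamma$ rises. This proves part 1.

For part 2, such an offer gives $U_K=1$. By Lemma 2, every $U_i$ then equals 1. Since each $\rho_i$ is positive, everyone must be treated on arrival, which requires capacity $\bar\Gamma$. ∎

Deshpande et al. find that optimal allocations do not always serve the sickest patients in full. Part 2 gives a different reason: without triage, rationing the sickest is what makes their reports credible.

For two levels the division of capacity has a closed form.

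**Corollary 1.** *Let $K=2$ and let Assumption 1 hold. The following protocol is optimal. Mild arrivals receive a clinic appointment after $d$ days. At any time $t\le d$ since arrival, a patient may instead try the ED, which admits her with probability $e^{-\rho_1(d-t)}$. With $U=e^{-\rho_1d}$, the benefit is $(f_1+f_2)U$, and the clinic and ED capacities are*
$$
\mu^C=f_1w_1U^{\gamma_1/\rho_1},\qquad \mu^E=w_2\big[(f_1+f_2)U-f_1U^{\gamma_1/\rho_1}\big].
$$
*The delay $d$ is fixed by $\mu^C+\mu^E=\Gamma$.*

*Proof of Corollary 1.* Here $g_1=\rho_1$, so $q_1=A_1=h_1=e^{-\rho_1T_1}$. Put $d=T_1(z_1)$. By Lemma 1, the clinic uses $f_1w_1e^{-\gamma_1d}$. The ED uses $f_2w_2U+f_1w_2\int_0^d\delta_1e^{-\gamma_1t}e^{-\rho_1(d-t)}dt$. ∎

## 5. The Value of Seniority and of Triage

In this section Assumptions 1 and 2 hold and all patients arrive at level 1. Then $z_1=x$, and the optimal ladder uses $m_1(x)$ units of capacity per unit of benefit.

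A hospital that observed severity could spend a small capacity entirely at level $K$ and obtain $\Gamma/w_K$, which is the most possible. Since $w_K\le m_1(x)\le x$, the *relative loss*
$$
\ell(\Gamma)=1-\frac{w_KB^*(\Gamma)}{\Gamma}=1-\frac{w_K}{m_1(x)}
$$
tends to zero with $\Gamma$.

This depends on rewarding the time already waited. Call a protocol *seniority-blind* if a patient who moves from level 1 to level 2 never does better than a new level-2 arrival would. This is the case when deteriorated patients are handled as new arrivals, as in Deshpande et al.

**Proposition 1.** *In the setting of this section, every feasible seniority-blind protocol satisfies*
$$
B\le\frac{\Gamma}{w_K+(w_1-w_K)\rho_1/\gamma_1}.
$$
*As $\Gamma\downarrow0$, the ladder is therefore better by a limiting factor of at least $1+(w_1/w_K-1)\rho_1/\gamma_1$. This factor can be arbitrarily large, even for $K=2$.*

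*Proof of Proposition 1.* Let $b=\int e^{-\gamma_1t}dG$, taken along the course that stays at level 1. After deterioration the payoff is at most $U_2$, and $U_2\le U_1$ by Lemma 2. So $U_1\le b+(\delta_1/\gamma_1)U_1$, which gives $b\ge(\rho_1/\gamma_1)U_1$. Lemma 1 gives $N_1\ge w_KU_1+(w_1-w_K)b$, and the bound follows. For the last claim, take $K=2$, $\rho_1=\delta_1$ and $a_1=a_2$, and let $v_2/v_1$ grow. ∎

For two levels, Corollary 1 shows that $\ell(\Gamma)$ has order $\Gamma^{\delta_1/\rho_1}$. With more hidden levels the convergence can be far slower. Write $\log^{(n)}$ for the $n$-fold iterated logarithm, and $\asymp$ for equality up to positive factors that depend only on the instance.

**Theorem 3.** *In the setting of this section, suppose that $K\ge3$ and $\beta:=(\rho_{K-1}-\gamma_{K-2})/\delta_{K-1}>0$. Then, as $\Gamma\downarrow0$,*
$$
\ell(\Gamma)\asymp\big(\log^{(K-2)}(1/\Gamma)\big)^{-1/\beta}.
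$$

The proof is in Appendix C. The example in Section 2 has $\beta=1/2$ for every $K\ge3$. Because the ladder is optimal, no protocol converges faster. To come close to perfect targeting, the hospital must reduce the volume of care by a tower of $K-2$ exponentials.

## 6. Numerical Results and Insights

**Two hidden levels.** Take Example 1 of Deshpande et al., without defections. Let high severity be verifiable and always treated at once. The hidden levels are then low and medium severity, which share their low-priority ED queue.

Their daily disutilities give $c=(0.125,0.25)$, and their ED waiting costs give $\kappa=(0.325,0.45)$. Their transition rates give $v=(25/36,\,55/72)$ and net capacities $a=(2/3,\,1/3)$. Hence
$$
\rho\approx(0.18,\,0.33),\qquad w\approx(0.96,\,0.44),\qquad k\approx(0.47,\,0.59),
$$
and Assumption 1 holds. By Corollary 1, delivering a fraction $U$ of the full benefit takes net capacity $0.461\,U+0.073\,U^{20/9}$. A lottery on arrival takes $0.533\,U$. The gain is at most about 16%, because few arrivals in this example are mild.

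**Three hidden levels.** Let all patients arrive at level 1, at rate 1, with $a_i=1$ and constant $k_i$. Take
$$
\delta_{1,2}=0.05,\quad \delta_{2,3}=0.16,\quad \delta_{3,2}=0,\quad \sigma=(0.2,\,0.89,\,4),\quad c=(0.05,\,2.6,\,40).
$$
Then $v=(1,4,10)$ and $\zeta=(4,\,0.35,\,0.1)$, and both assumptions hold. Below $\zeta_2$, the solution of (2) is $\Psi_2=0.1y^2$ at $z=0.1+0.3y-0.05y^2$, for $0<y\le1$.

| $\Gamma$ | Longest wait, list 1 (days) | Longest wait, list 2 (days) | Benefit, lottery on arrival | Benefit, ladder | Benefit, observed severity |
|---|---|---|---|---|---|
| 0.446 | 4.5 | 0 | 0.45 | 0.80 | 0.86 |
| 0.148 | 13.9 | 0 | 0.15 | 0.50 | 0.65 |
| 0.064 | 22.8 | 0.9 | 0.06 | 0.26 | 0.40 |

Here the ladder delivers roughly two to four times the benefit of a lottery. A mild patient values treatment mainly as protection against getting worse. A place on the list gives her that protection and often uses no capacity, because many such patients recover while waiting.

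## 7. Conclusions and Extensions

Under Assumptions 1 and 2, one score per patient is enough to ration care optimally when severity is private and evolving. The optimal system replaces the waiting room with waiting at home, and lets patients trade accumulated waiting for a chance of faster care. When demand or capacity changes within these assumptions, only the terms of registration change.

The result has limits. It requires commitment, including refusing patients who lose a lottery, and it leaves patients indifferent to exaggerating by one level. Unlike Deshpande et al., we count on-site waiting as a loss and reuse released slots. We do not know the optimal protocol when Assumption 2 fails, when patients can improve from an intermediate level, or when capacity changes during an episode. Allowing a limited number of costly examinations is another natural extension.

## Appendix A. Details from Section 3

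*Proof of Lemma 1.* Consider a path of levels on $[0,t]$ from $i$ to $j$ during which the episode does not end. Its density is the product of its jump rates times $\exp(-\int_0^t\gamma)$. Multiplying by $v_j/v_i$ turns each jump rate into the corresponding rate of $X$.

The chain $X$ leaves level $l$ at rate $\gamma_l-\rho_l$. This holds for $l=K$ as well, because $\gamma_Kv_K=c_K+\delta_{K,K-1}v_{K-1}$. So the product is the density of the path under $X$, multiplied by $L_t$. The benefit, capacity and hourly cost at level $j$ are $v_j$, $v_jw_j$ and $v_jk_j$. Since $G$ and $Z$ do not anticipate the course, integrating gives the three formulas. ∎

*Proof of Lemma 2.* The patient simulates a course $Y$ from level $i$, using the rates of $X$. She runs it independently of her true level until the two coincide, and sets $Y=X$ afterwards. Then $Y$ has the law of $X$ started at $i$. Jumps have size one, and before meeting the chains almost surely never jump together, so $Y\ge X$.

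She behaves as the plan's owner would along $Y$, and she leaves at rate $\rho_{Y_t}-\rho_{X_t}\ge0$. By Lemma 1, her payoff is
$$
\mathbb E\int\exp\Big(-\int_0^t\rho_{Y_s}ds\Big)\,(dG^Y-k_{X_t}dZ^Y).
$$
This is at least $U$, because $k_{X_t}\le k_{Y_t}$. ∎

## Appendix B. Proofs for the Optimal Protocol

We use repeatedly the identity
$$
\delta_{i-1}+\Delta_i=\delta_i+\rho_i-\rho_{i-1}\qquad(1\le i<K). \tag{10}
$$
For these $i$ we also have $\Delta_i>0$ and $\Delta_i\ge\delta_{i-1}$.

*Proof of Lemma 3.* We use downward induction. Suppose $\Psi_{i+1}$ is positive and continuously differentiable, with $h_{i+1}$ nondecreasing and continuously differentiable except possibly at $\zeta_{i+1}$. This holds for $i+1=K$.

Since $\zeta_i\ge\zeta_{i+1}$, we have $\Psi_{i+1}(\zeta_i)=\zeta_i-w_{i+1}$. By (1) and (10),
$$
s_i(\zeta_i)=\Delta_i(\zeta_i-w_i)>0 .
$$
So (2) has a unique local solution, and its slope at $\zeta_i$ is 1. Let $(\alpha,\zeta_i]$, with $\alpha\ge w_K$, be the maximal interval on which it exists with $\Psi_i>0$ and $s_i>0$.

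On this interval put $D=g_i-g_{i-1}=\Delta_i-s_i'$. Differentiating (2) gives
$$
h_i'=h_iD/s_i. \tag{11}
$$
Except possibly at one point,
$$
D'=-\delta_ih_{i+1}'+\delta_{i-1}h_i'\le(\delta_{i-1}h_i/s_i)\,D .
$$
Hence $D(z)\exp\big(\int_z^{\zeta_i}\delta_{i-1}h_i/s_i\big)$ is nonincreasing in $z$. Its value at $\zeta_i$ is $\rho_i-\rho_{i-1}>0$, so $D>0$. By (11), $h_i$ is strictly increasing and is less than 1 below $\zeta_i$. Equation (2) now gives
$$
s_i\ge\Delta_i\Psi_i\ge\delta_{i-1}\Psi_i. \tag{12}
$$

Since $\delta_i\Psi_{i+1}=s_i+\delta_{i-1}\Psi_i$, part 3 holds on the interval. If $\alpha>w_K$, part 3 keeps $s_i$ away from zero near $\alpha$. Then $(\log\Psi_i)'=\Delta_i/s_i$ is bounded there, and the solution extends past $\alpha$. This contradicts maximality, so $\alpha=w_K$ and the induction is complete.

For part 1, the lower bound follows from $h_i<1$ below $\zeta_i$. In that range, (12) and (10) give $\delta_i\Psi_{i+1}\ge(\Delta_i+\delta_{i-1})\Psi_i\ge\delta_i\Psi_i$. From $\zeta_i$ on, $\Psi_i\le\Psi_{i+1}$ because $w_i>w_{i+1}$.

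For part 2, we have shown that $g_i>g_{i-1}$ below $\zeta_i$. From $\zeta_i$ on, the difference is $\rho_i-\rho_{i-1}>0$, and this also covers $i=K$. The formula for $h_i$ is the integral of (11).

For part 4, let $2\le i<K$ and $z<\zeta_i\le\zeta_{i-1}$. Part 3 and (12) give $s_{i-1}\le\delta_{i-1}\Psi_i\le s_i$. In all other cases with $i\ge2$ we have $p_i=0$. ∎

*Proof of Lemma 4.* Write $\tilde N=N-w_KR$. We use downward induction on $i$.

For $i=K$, Lemma 1 and $w_{X_t}\ge w_K$ give $zU-\tilde N\le(z-w_K)U$. Take $M=U$ and apply Lemma 2. The claim about equality is empty, because $z>\zeta_K$.

**Setup.** Let $i<K$. Let $G$ and $Z$ be the measures along the course that stays at level $i$, and let $u(t)$ be the continuation payoff at time $t$ on that course. Then $u(t)\ge0$, because the patient may leave. Let $U^+(t)$ and $\tilde N^+(t)$ refer to the level-$(i+1)$ plan that follows a deterioration at time $t$.

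Put $d\nu=dG-k_i\,dZ+\delta_iU^+dt$. Conditioning on the first jump in Lemma 1 gives $U=u(0)$ and
$$
u(s)=\int_{[s,\infty)}e^{-\gamma_i(t-s)}d\nu,\qquad
\tilde N=\int e^{-\gamma_it}\big(w_i\,dG-w_Kk_i\,dZ+\delta_i\tilde N^+dt\big).
$$
These integrals converge absolutely, since $U\ge0$ implies $R\le1$.

Let $T=T_i(z)$. Let $z(t)$ start at $z$, grow at speed $s_i(z(t))$ until time $T$, and stay constant afterwards. By Fubini's theorem,
$$
\int e^{-\gamma_it}(z(t)-z)\,d\nu=\int e^{-\gamma_it}\dot z(t)u(t)\,dt .
$$
Therefore
$$
zU-\tilde N=\int e^{-\gamma_it}\Big\{(z(t)-w_i)\,dG-(z(t)-w_K)k_i\,dZ+\big[\delta_i\big(z(t)U^+-\tilde N^+\big)-\dot z\,u\big]dt\Big\}. \tag{13}
$$

**Bounding the terms.** By Lemma 3(1) and Assumption 1,
$$
z(t)-w_i\le\Psi_i(z(t)),\qquad (z(t)-w_K)k_i\ge\Psi_i(z(t))\,k_{i-1}.
$$
A patient still at level $i$ at time $t$ can take over the plan that follows a deterioration at $t$. Her response is optimal, so this yields at most $u(t)$. The induction hypothesis gives
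$$
z(t)U^+(t)-\tilde N^+(t)\le\Psi_{i+1}(z(t))\,u(t). \tag{14}
$$
So the square bracket in (13) is at most $\big(\delta_i\Psi_{i+1}(z(t))-\dot z(t)\big)u(t)$.

For $t<T$ this equals $\delta_{i-1}\Psi_i(z(t))u(t)$, by the definition of $s_i$. For $t>T$ we have $\dot z=0$ and $z(t)\ge\zeta_i\ge\zeta_{i+1}$. Then (1) and (10) give
$$
\delta_i\Psi_{i+1}(z(t))=\delta_i(z(t)-w_{i+1})\le(\delta_{i-1}+\Delta_i)\Psi_i(z(t)).
$$

By (2), $\Psi_i(z(t))$ grows exponentially at rate $\Delta_i$ until time $T$. Hence
$$
e^{-\gamma_it}\Psi_i(z(t))=\Psi_i(z)S(t),\qquad S(t):=e^{-\gamma_{i-1}t-\Delta_i(t-T)^+}.
$$
Substituting these bounds into (13) gives (5), with
$$
M=\int S(t)\Big\{dG-k_{i-1}\,dZ+\big(\delta_{i-1}+\Delta_i\mathbf 1_{\{t>T\}}\big)u(t)\,dt\Big\}.
$$

**Securing $M$.** Let $i\ge2$, and let a level-$(i-1)$ patient take over the plan. She behaves as if she were at level $i$ and stayed there, until one of two things happens.

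- If she truly reaches level $i$ at time $t$, she continues as the owner would and obtains $u(t)$.
- From time $T$ on, she runs a private exponential clock of rate $\Delta_i$. If it rings first, at time $t$, she uses Lemma 2 and obtains at least $u(t)$.

In the representation of Lemma 1, the discounted probability that neither event has happened by time $t$ is $S(t)$. So she secures at least $M$.

For $i=1$, let $\xi$ be $T$ plus an exponential time of rate $\gamma_1$. Then $M=\mathbb E\big[G[0,\xi)+u(\xi)\big]$. A patient is treated at most once, so $u(t)\le1-G[0,t)$. Hence $M\le1$.

**Equality.** Before time $T$ we have $z(t)-w_i<\Psi_i(z(t))$. So equality in (5) forces $G[0,T)=0$. It also forces equality in (14) for almost every $t$, and the induction hypothesis then applies to the plans that follow deterioration. The true law and the law of $X$ have the same null sets of courses on bounded time intervals, which proves the last claim. ∎

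*Proof of Lemma 5.* Put $V^i_j=A_i\varphi_j/\varphi_i$. While the patient is on a list, consider $L_tV^i_{X_t}(z)$, evaluated at her current list $i$ and score $z$. Set it to zero if she leaves or loses a lottery, and stop it at treatment. We show that it is a supermartingale under every strategy.

**Escalation.** By (8), $V^i_j=\varphi_j/(q_1\cdots q_{i-1})$. So $q_iV^{i+1}_j=V^i_j$, and escalation leaves the expected value unchanged.

**Waiting.** Let $z<\zeta_i$. Lemma 3(2) and (3) give
$$
(\log V^i_j)'-g_jp_i=\sum_{l=1}^{j}(g_l-g_{l-1})(p_l-p_i)-\sum_{l=1}^{i}(g_l-g_{l-1})(p_l-p_i).
$$
By parts 2 and 4 of Lemma 3, the summands are nonnegative for $l\le i$ and nonpositive for $l>i$. Hence $s_i(\log V^i_j)'\le g_j$, with equality when $j=i$.

At a true level $j<K$, discounting and deterioration contribute the relative drift $-\rho_j+\delta_j(h_{j+1}-1)=-g_j$. At level $K$ the contribution is $-\rho_K=-g_K$, because $V^i_{K-1}=V^i_K$. So the total drift is nonpositive, and it is zero when $j=i$.

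**Treatment.** If $z\ge\zeta_i$, then $A_i=1$ and $h_l=1$ for all $l\ge i$. So $V^i_j\ge1$, with equality when $j=i$.

The process is bounded, and it stops within time $T_1$ of the initial score. Optional stopping gives the upper bound, with equality for a truthful patient.

**Capacity.** Let $n_i(z)$ be the capacity used by a truthful level-$i$ patient on list $i$. For $z\ge\zeta_i$ we have $n_i=w_i=A_im_i$, which covers $i=K$. For $z<\zeta_i$, conditioning on the first jump gives the linear equation
$$
s_in_i'=\gamma_in_i-\delta_iq_in_{i+1}. \tag{15}
$$
Assume that $n_{i+1}=A_{i+1}m_{i+1}$. It suffices to check that $A_im_i$ solves (15).

We have $s_iA_i'=g_iA_i$, and (11) gives $s_im_i'=(g_i-g_{i-1})\Psi_i/h_i$. So the left side of (15) is
$$
A_i\big(g_iz-g_{i-1}\Psi_i/h_i\big).
$$
By (8), $q_iA_{i+1}=A_ih_{i+1}$. So the right side is
$$
A_i\big(g_iz-\gamma_i\Psi_i/h_i+\delta_i\Psi_{i+1}\big).
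$$
The two agree, because (2) gives $\delta_i\Psi_{i+1}=(\Delta_i+\delta_{i-1}h_i)\Psi_i/h_i=(\gamma_i-g_{i-1})\Psi_i/h_i$. ∎

## Appendix C. Proof for the Value of Triage

*Proof of Theorem 3.* Put $\varepsilon=z-w_K$ and $F_i(\varepsilon)=1/\Psi_i(z)$. All estimates are for $\varepsilon\downarrow0$.

Regard $\varepsilon$ as a function of $y=\Psi_{K-1}$. Then (2) is the linear equation
$$
\Delta_{K-1}\,y\,\frac{d\varepsilon}{dy}=\delta_{K-1}\varepsilon-\delta_{K-2}\,y .
$$
Since $\Delta_{K-1}=(1+\beta)\delta_{K-1}$, its solution is
$$
\varepsilon=C_0\,y^{1/(1+\beta)}-\frac{\delta_{K-2}}{\beta\,\delta_{K-1}}\,y .
$$
Here $C_0>0$, because $\varepsilon>0$. Hence $F_{K-1}\asymp\varepsilon^{-(1+\beta)}$.

For $i\le K-2$, (2) and Lemma 3(3) give
$$
\log F_i(\varepsilon)\asymp\int_\varepsilon^{\zeta_i-w_K}F_{i+1}. \tag{16}
$$
In particular, $\log F_{K-2}\asymp\varepsilon^{-\beta}$.

Suppose that $\log^{(n)}F_{i+1}\asymp\varepsilon^{-\beta}$ for some $n\ge1$. Since $F_{i+1}$ is decreasing, the integral in (16) lies between $\varepsilon F_{i+1}(2\varepsilon)$ and a constant times $F_{i+1}(\varepsilon)$. Also $\log F_{i+1}$ grows at least like $\varepsilon^{-\beta}$, which dominates $\log(1/\varepsilon)$. So for small $\varepsilon$,
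$$
\tfrac12\log F_{i+1}(2\varepsilon)\le\log\log F_i(\varepsilon)\le2\log F_{i+1}(\varepsilon).
$$
It follows that $\log^{(n+1)}F_i\asymp\varepsilon^{-\beta}$. By induction,
$$
\log^{(K-2)}F_1\asymp\varepsilon^{-\beta}. \tag{17}
$$

Now take $z=x$, the parameter of the optimal ladder, so that $\Gamma=f_1h_1m_1$. By (2), and since $\Psi_2\le\Psi_{K-1}=O(\varepsilon^{1+\beta})$,
$$
m_1-w_K=\varepsilon-\delta_1\Psi_2/\gamma_1=\varepsilon\,(1+o(1)).
$$
Thus $\ell(\Gamma)\asymp\varepsilon$.

Convexity gives $h_1\ge\Psi_1/\varepsilon$, and (9) bounds $h_1$ above by a constant times $\Psi_1^{\rho_1/\gamma_1}$. So $\log(1/\Gamma)\asymp\log F_1$. By (17), $\log^{(K-2)}(1/\Gamma)\asymp\varepsilon^{-\beta}$, and the theorem follows. ∎
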